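\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\newcommand{\A}{{\mathcal A}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{Three-Threshold Pairs Trading with Jumps\\ and a Stop-Loss Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is the repeated trading of a mean-reverting spread with a fixed transaction cost and a stop-loss limit. For a Gaussian Ornstein--Uhlenbeck spread, Song and Zhang showed that a three-threshold rule is optimal, provided that certain equations have a solution which satisfies several further inequalities. We prove optimality with no hypothesis on an unknown solution, and we allow jumps. The spread has Lipschitz coefficients, a nonincreasing drift, and additive integrable L\'evy noise. It suffices that the drift be concave and the L\'evy measure unimodal, or that the downward jumps have a density below an explicit bound. The constant in this bound is sharp. For L\'evy-driven Ornstein--Uhlenbeck spreads there is a converse: unless the downward jumps have a monotone density, the buying region fails to be an interval for some parameter values. When such spreads are traded both long and short, threshold rules are optimal for all parameter values if and only if the L\'evy measure is unimodal. In the Gaussian case, the Song--Zhang equations have an ordered solution exactly when the cost is below a critical value. That solution is unique and always satisfies the further inequalities.
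\end{abstract}

\section{Introduction}

This paper studies when to open and when to close a pairs trade. A pairs trader holds one stock long and a related stock short, and gains when the spread between them returns to its usual level; see Gatev et al.\ \cite{GGR} for the history and the empirical record. Since the spread may fail to return, the position is normally subject to a stop-loss limit.

Song and Zhang \cite{SZ} posed this as an optimal switching problem. Their spread is a Gaussian Ornstein--Uhlenbeck (OU) process, every transaction costs $K$, and trading ends when the spread falls to a level $M$. They proposed to buy when the spread enters an interval $[x_0,x_1]$ and to sell when it leaves $(M,x_2)$. Their main result, \cite[Theorem~1]{SZ}, says that this rule is optimal if $(x_0,x_1,x_2)$ solves a system of smooth-fit equations and if the thresholds and the candidate value functions satisfy several inequalities. It does not say whether a solution exists, whether it is unique, or when the inequalities hold.

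Repeated trading without a stop-loss is well understood for diffusions. After the work of Zhang and Zhang \cite{ZZ}, Zervos et al.\ \cite{ZJA} solved the buy-and-sell problem for a general class of one-dimensional diffusions; see also the switching theory of Bayraktar and Egami \cite{BE}. Ngo and Pham \cite{NP} proved the existence of optimal thresholds when the position may be long, flat or short, and Ha and Jeon \cite{HaJ} recently analyzed the free boundaries on a finite horizon. With a stop-loss, Ekstr\"om et al.\ \cite{ELT} solved the problem of a single sale of a Gaussian OU spread. Leung and Li \cite{LL} solved that of a single round trip and obtained a bounded entry interval. Liu et al.\ \cite{LWZ} treated loss cutting for two geometric Brownian motions. For a spread with jumps, the closest work we know is that of Larsson et al.\ \cite{LLW}. They considered one undiscounted sale under compound Poisson jumps and proved a verification theorem, whose hypotheses they examined numerically.

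The difficulty lies in having a stop-loss and jumps together. Without a stop-loss, the advantage of holding the position is a monotone function of the spread, and thresholds follow. With one, this advantage vanishes both at $M$ and for large spreads, so one has to show that it has a single peak. Jumps make the question nonlocal, and the ordinary differential equations behind the diffusion results are no longer available. In fact the single peak can fail.

We obtain the following results for spreads with Lipschitz coefficients, a nonincreasing drift, and additive integrable L\'evy noise.
\begin{itemize}
\item If the drift is concave and the L\'evy measure is unimodal, a three-threshold rule is optimal for every cost, discount rate and stop-loss level (Theorem~\ref{main}). The jumps may go both ways and have infinite variation, and the volatility may vanish. Both hypotheses can be replaced by an explicit bound on the density of the downward jumps. In either case, trading is profitable exactly when $K$ is below a critical cost $K^*$.
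\item For L\'evy-driven OU spreads, a monotone density of the downward jumps is necessary for the rule to be optimal for all parameter values (Theorem~\ref{converse}). If short positions are also allowed, unimodality is necessary and sufficient (Theorem~\ref{twosided}).
\item In the model of \cite{SZ}, the smooth-fit equations have an ordered solution if and only if $K<K^*$. The solution is unique, and every other hypothesis of \cite[Theorem~1]{SZ} holds automatically (Theorem~\ref{gauss}).
\end{itemize}

Several of our tools are known. The reduction of two-mode switching to one problem with two obstacles appears in Hamad\`ene and Jeanblanc \cite{HJ} and in Guo and Tomecek \cite{GT}, who also split a position into layers. The penalty method for such problems is classical; see Stettner \cite{St}. Comparing a solution with its quasi-concave envelope is a method of Colesanti and Salani \cite{CS} for local elliptic equations. The new steps here are a three-point inequality for the jump term, which makes this comparison work for a nonlocal equation, and the construction used for the converse.

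The model is set up in \S2. In \S3 we reduce it to the study of one function. The optimality theorem is proved in \S4 and its converse in \S5. The model of Song and Zhang is the subject of \S6, and \S7 lists what remains open.

\section{Problem Formulation}

The value of the pairs position follows
\begin{equation}\label{sde}
dZ_t=\mu(Z_t)\,dt+\sigma(Z_t)\,dW_t+dL_t,\qquad Z_0=x.
\end{equation}
Here $W$ is a standard Brownian motion, and $L$ is a mean-zero L\'evy process with no Gaussian part whose L\'evy measure satisfies $\int(|y|\wedge y^2)\,\nu(dy)<\infty$. The pair $(W,L)$ is a L\'evy process for a filtration that satisfies the usual conditions. Throughout, $\mu$ and $\sigma\ge0$ are Lipschitz on $\R$, and $\mu(x)+ax$ is nonincreasing for a given constant $a\ge0$. By the \emph{OU case} we mean that $\mu(x)=a(b-x)$ with $a>0$ and that $\sigma$ is constant.

The process $Z$ is strong Markov, c\`adl\`ag and quasi-left-continuous, with generator
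\[
\A f(x)=\mu(x)f'(x)+\frac{\sigma^2(x)}2f''(x)+\int\big(f(x+y)-f(x)-yf'(x)\big)\nu(dy).
\]
We use two standard estimates. If $\tilde Z$ solves \eqref{sde} with $(\tilde x,\sigma+\epsilon,\tilde L)$ in place of $(x,\sigma,L)$, where $\epsilon\ge0$, then
\begin{equation}\label{standard}
E\sup_{t\le T}|Z_t|<\infty,\qquad
E\sup_{t\le T}|Z_t-\tilde Z_t|\le C_T\Big(|x-\tilde x|+\epsilon+E\sup_{t\le T}|L_t-\tilde L_t|\Big).
\end{equation}
Both follow by applying the Burkholder--Davis--Gundy inequality on short time intervals and iterating.

Trading takes place in an interval $D=(M,M')$, where $-\infty\le M<M'\le\infty$, and ends at $\tau_D=\inf\{t\ge0:Z_t\notin D\}$. The stop-loss of \cite{SZ} corresponds to $D=(M,\infty)$. A trader who starts flat chooses a sequence $\Lambda_0$ of stopping times
\[
0\le\tau^b_1\le\tau^s_1\le\tau^b_2\le\tau^s_2\le\cdots\le\tau_D,
\]
buying one unit at $\tau^b_j$ and selling it at $\tau^s_j$. A trader who starts long chooses a sequence $\Lambda_1$ of the same kind that begins with $\tau_1^s$. Fix a cost $K>0$ and a discount rate $\rho>0$. The $j$th round trip earns
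\[
r_j=E\Big[e^{-\rho\tau^s_j}(Z_{\tau^s_j}-K)-e^{-\rho\tau^b_j}(Z_{\tau^b_j}+K)\Big]I_{\{\tau^b_j<\tau_D\}},
\]
where discounted terms are zero at infinite times. As in \cite{SZ}, the rewards are
\[
J_0(x,\Lambda_0)=\limsup_{N\to\infty}\sum_{j=1}^Nr_j,\qquad
J_1(x,\Lambda_1)=Ee^{-\rho\tau^s_1}(Z_{\tau^s_1}-K)+\limsup_{N\to\infty}\sum_{j=2}^Nr_j,
\]
and the value functions are $V_i(x)=\sup_{\Lambda_i}J_i(x,\Lambda_i)$, $i=0,1$.

Given Borel sets $B\subset H\subset D$, let $\Lambda_0(B,H)$ be the rule
\[
\tau^b_j=\inf\{t\ge\tau^s_{j-1}:Z_t\in B\}\wedge\tau_D,\qquad
\tau^s_j=\inf\{t\ge\tau^b_j:Z_t\notin H\},
\]
with $\tau^s_0=0$. The rule $\Lambda_1(B,H)$ is given by the same recursion started from $\tau^b_1=0$. We speak of a \emph{three-threshold rule} if $H$ is an interval with endpoints $M$ and $x_2$, and $B$ is an interval with endpoints $x_0$ and $x_1$. Either interval may be empty.

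We call $\nu$ \emph{unimodal} if it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. This includes $\nu=0$. The optimality theorem needs one of two conditions.
\begin{itemize}
\item[(A1)] $\mu$ is concave and $\nu$ is unimodal.
\item[(A2)] The restriction of $\nu$ to $(-\infty,0)$ has a density bounded by $(\rho+a)/(2K)$.
\end{itemize}

\begin{rem}
A jump may carry the spread past the stop-loss level. The position is then sold at $Z_{\tau_D}$, so the trader bears the overshoot.
\end{rem}

\begin{exm}
In the OU case, (A1) holds for double exponential jumps and for centered normal jumps. It also holds for variance gamma noise, normal inverse Gaussian noise, and stable noise of index greater than one, with any skewness. Condition (A2) puts no restriction on the upward jumps. For the values $a=1$, $\rho=0.1$ and $K=0.001$ used in \cite{SZ}, it admits every downward jump density bounded by $550$. It always holds when there are no downward jumps, and in particular for diffusions.
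\end{exm}

\section{Properties of the Value Functions}

Neither (A1) nor (A2) is assumed in this section. Let
\[
g(x)=\mu(x)-\rho(x-K).
\]
This strictly decreasing function is the rate of gain from holding the position.

\begin{lem}\label{bounds}
There are positive constants $C_0$ and $C$ such that, with $\psi(x)=C_0+\sqrt{1+x^2}$, we have $|g|\le C\psi$ and $e^{-\rho t/2}\psi(Z_t)$ is a supermartingale. For stopping times $\theta_1\le\theta_2$,
\begin{equation}\label{dynkin}
E\big[e^{-\rho\theta_2}(Z_{\theta_2}-K)-e^{-\rho\theta_1}(Z_{\theta_1}-K)\big]=E\int_{\theta_1}^{\theta_2}e^{-\rho t}g(Z_t)\,dt.
\end{equation}
\end{lem}

\begin{proof}
Since $\mu$ is nonincreasing, $\mu\psi'\le|\mu(0)|$. The function $\sigma^2\psi''$ is bounded, and $|\psi(x+y)-\psi(x)-y\psi'(x)|\le2(|y|\wedge y^2)$. Hence $\A\psi$ has an upper bound that does not depend on $C_0$, and $\A\psi\le\rho\psi/2$ for large $C_0$. It\^o's formula and Fatou's lemma give the supermartingale property. The bound on $g$ holds because $g$ is Lipschitz.

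By \eqref{standard}, $e^{-\rho t}(Z_t-K)-\int_0^te^{-\rho s}g(Z_s)ds$ is a martingale. Since $E\psi(Z_t)\le e^{\rho t/2}\psi(x)$, it converges in $L^1$ to $-\int_0^\infty e^{-\rho s}g(Z_s)ds$. Optional sampling gives \eqref{dynkin}.
\end{proof}

In particular,
\begin{equation}\label{rj}
r_j=E\Big[\int_{\tau^b_j}^{\tau^s_j}e^{-\rho t}g(Z_t)\,dt-2Ke^{-\rho\tau^b_j}I_{\{\tau^b_j<\tau_D\}}\Big].
\end{equation}
The integrals are absolutely summable and the fees have one sign. Thus $\sum_jr_j$ converges in $[-\infty,\infty)$, and its terms can be regrouped under the expectation.

We next construct a function $u$ that will turn out to equal $V_1-V_0-x+K$. Write
\[
R_\lambda f(x)=E_x\int_0^{\tau_D}e^{-\lambda t}f(Z_t)\,dt,\qquad \Pi(s)=(s\vee0)\wedge2K.
\]
For $n\ge1$, the map
\begin{equation}\label{contraction}
f\longmapsto\Pi\big(R_{\rho+n}(g+nf)\big)
\end{equation}
acts on Borel functions $\R\to[0,2K]$ and is a contraction for the supremum norm, with constant $n/(\rho+n)$. Let $f_n$ be its fixed point, and set
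\[
u_n=R_{\rho+n}(g+nf_n),\qquad q_n=n(u_n-f_n)=n(u_n-2K)^+-nu_n^-.
\]
Both functions vanish outside $D$.

\begin{lem}\label{limit}
We have $|q_n|\le C\psi$, and there is a function $u:\R\to[0,2K]$, zero outside $D$, with $|u_n-u|\le C\psi/n$. The process $u(Z_{t\wedge\tau_D})$ is a.s.\ right-continuous. Put
\[
B=\{u=2K\},\qquad H=\{u>0\}.
\]
Then, for every stopping time $\theta\le\tau_D$,
\begin{align}
u(x)&\le E\Big[\int_0^\theta e^{-\rho t}g(Z_t)dt+e^{-\rho\theta}u(Z_\theta)\Big]&&\text{if $Z_t\in H$ for all $t<\theta$},\label{sub}\\
u(x)&\ge E\Big[\int_0^\theta e^{-\rho t}g(Z_t)dt+e^{-\rho\theta}u(Z_\theta)\Big]&&\text{if $Z_t\notin B$ for all $t<\theta$}.\label{super}
\end{align}
\end{lem}

\begin{proof}
Since $0\le nR_{\rho+n}f_n\le2K$, Lemma~\ref{bounds} gives $|q_n|\le nR_{\rho+n}|g|\le C\psi$. By the resolvent equation, $u_n=R_\rho(g-q_n)$. Consider the optional process
\[
e^{-\rho(t\wedge\tau_D)}u_n(Z_{t\wedge\tau_D})+\int_0^{t\wedge\tau_D}e^{-\rho s}(g-q_n)(Z_s)\,ds.
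\]
By the strong Markov property, it agrees at every stopping time with the c\`adl\`ag martingale closed by $\int_0^{\tau_D}e^{-\rho s}(g-q_n)(Z_s)ds$. By the optional section theorem the two are indistinguishable. So $u_n(Z_{t\wedge\tau_D})$ is right-continuous, and for $\theta_1\le\theta_2\le\tau_D$,
\begin{equation}\label{mart}
E\big[e^{-\rho\theta_1}u_n(Z_{\theta_1})-e^{-\rho\theta_2}u_n(Z_{\theta_2})\big]=E\int_{\theta_1}^{\theta_2}e^{-\rho t}(g-q_n)(Z_t)\,dt.
\end{equation}

Let $\theta\le\tau_D$ be the first time at which $u_n(Z_t)\le0$ or $u_m(Z_t)\ge2K$. Before $\theta$ we have $q_m(Z_t)\le0\le q_n(Z_t)$. If $\theta<\infty$, right-continuity and the bounds on $q_m,q_n$ give $(u_n-u_m)(Z_\theta)\le C\psi(Z_\theta)/(m\wedge n)$. Hence, by \eqref{mart},
\[
u_n(x)-u_m(x)\le Ee^{-\rho\theta}(u_n-u_m)(Z_\theta)\le C\psi(x)/(m\wedge n).
\]
Exchanging $m$ and $n$, we see that $u_n$ converges at the stated rate. The limit takes values in $[0,2K]$ because $q_n/n\to0$. The convergence is locally uniform, so it preserves right-continuity along paths.

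Finally, at each point outside $B$ we have $q_n^+=0$ for large $n$, and at each point of $H$ we have $q_n^-=0$ for large $n$. Thus
\begin{equation}\label{vanish}
q_n^+I_{B^c}\to0\quad\text{and}\quad q_n^-I_H\to0\quad\text{pointwise}.
\end{equation}
Dominated convergence in \eqref{mart} now gives \eqref{sub} and \eqref{super}.
\end{proof}

From here on, $B$ and $H$ are the sets of Lemma~\ref{limit}. Note that $u$ depends on the law of $Z$ and not on the filtration.

\begin{lem}\label{verif}
The rules $\Lambda_0(B,H)$ and $\Lambda_1(B,H)$ are optimal, and
\begin{equation}\label{values}
V_0=\liminf_{n\to\infty}R_\rho q_n^+,\qquad V_1(x)=V_0(x)+x-K+u(x).
\end{equation}
If $x\in D$ and some optimal $\Lambda_0$ has $\tau^b_1=0$ a.s., then $x\in B$.
\end{lem}

\begin{proof}
We may take $x\in D$. Let $v=\liminf_nR_\rho q_n^+$. For any $\Lambda_0$, \eqref{rj} and \eqref{mart} give
\begin{equation}\label{identity}
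\begin{split}
r_j={}&\lim_{n\to\infty}E\int_{\tau^b_j}^{\tau^s_j}e^{-\rho t}q_n(Z_t)\,dt\\
&-E\Big[e^{-\rho\tau^b_j}\big(2K-u(Z_{\tau^b_j})\big)+e^{-\rho\tau^s_j}u(Z_{\tau^s_j})\Big]I_{\{\tau^b_j<\tau_D\}}.
\end{split}
\end{equation}
The last expectation is nonnegative. Summing over $j\le N$ shows that $J_0(x,\Lambda_0)\le v(x)$.

For $\Lambda_0(B,H)$, the last expectation is zero by right-continuity. Moreover, $Z_t\in H$ on $[\tau^b_j,\tau^s_j)$ and $Z_t\notin B$ on $[\tau^s_{j-1},\tau^b_j)$. So \eqref{vanish} yields
\[
r_j=\lim_{n\to\infty}E\int_{\tau^s_{j-1}}^{\tau^s_j}e^{-\rho t}q_n^+(Z_t)\,dt\ge0.
\]
Together with \eqref{rj}, this gives
\begin{equation}\label{finite}
2K\,E\sum_je^{-\rho\tau^b_j}I_{\{\tau^b_j<\tau_D\}}\le R_\rho|g|(x)<\infty.
\end{equation}
Hence there are finitely many purchases in each bounded time interval, and $\tau^s_N\uparrow\tau_D$. Therefore
\[
\sum_{j=1}^Nr_j\ge v(x)-CE\int_{\tau^s_N}^{\tau_D}e^{-\rho t}\psi(Z_t)\,dt\longrightarrow v(x).
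\]
So $V_0=v$ and $\Lambda_0(B,H)$ is optimal.

Next, $J_1(x,\Lambda_1)=x+K+J_0(x,(0,\Lambda_1))$, where $(0,\Lambda_1)$ buys at time zero and then follows $\Lambda_1$. This purchase contributes $-(2K-u(x))$ to \eqref{identity}. The same argument thus gives $J_1(x,\Lambda_1)\le v(x)+x-K+u(x)$, with equality for $\Lambda_1(B,H)$. It also gives $J_0(x,(0,\Lambda_1))\le V_0(x)-(2K-u(x))$, which proves the last assertion.
\end{proof}

It remains to find the shape of $B$ and $H$. The next lemma lets us approximate the model. Let $Z^k$ solve \eqref{sde}, on the same filtered space, with data $(x^k,\sigma+\epsilon_k,L^k)$. Assume that $x^k\to x$, that $0\le\epsilon_k\to0$, that $L^k$ has L\'evy measure $\nu_k\le\nu$, and that $E\sup_{t\le T}|L^k_t-L_t|\to0$ for all $T$.

\begin{lem}\label{stable}
Let $D'$ be an open interval, $\tau^k$ the exit time of $Z^k$ from $D'$, and $u^k$ the function of Lemma~\ref{limit} for $(Z^k,D')$. Then, as $k\to\infty$,
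\[
|u^k(x^k)-u(x)|\le2E\int_{\tau^k\wedge\tau_D}^{\tau^k\vee\tau_D}e^{-\rho t}|g(Z_t)|\,dt+o(1).
\]
\end{lem}

\begin{proof}
Put $G_t=g(Z_t)I_{\{t<\tau_D\}}$ and $G^k_t=g(Z^k_t)I_{\{t<\tau^k\}}$. By \eqref{rj}, $V_0(x)$ is the supremum of
\[
E\sum_{j\le N}\Big[\int_{\tau^b_j}^{\tau^s_j}e^{-\rho t}G_t\,dt-2Ke^{-\rho\tau^b_j}\Big]
\]
over all finite nondecreasing sequences of stopping times, with no constraint involving $\tau_D$. Indeed, a round trip that starts at or after $\tau_D$ earns nothing and can be postponed to time $\infty$. Likewise, $V_1(x)-x-K$ is the same supremum restricted to $\tau^b_1=0$. The model enters these expressions only through $G$. So \eqref{values} gives
\[
|u^k(x^k)-u(x)|\le2E\int_0^\infty e^{-\rho t}|G^k_t-G_t|\,dt.
\]
It remains to note that $E\int_0^\infty e^{-\rho t}|g(Z^k_t)-g(Z_t)|dt\to0$. On $[0,T]$ this follows from \eqref{standard}. The tail is uniformly small by Lemma~\ref{bounds}, whose constants can be taken independent of $k$.
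\end{proof}

Fix bounded open intervals $D_N\uparrow D$ with $\overline{D}_N\subset D_{N+1}$. By quasi-left-continuity, the exit times satisfy $\tau_{D_N}\uparrow\tau_D$ a.s.

\begin{lem}\label{cont}
If $\sigma>0$ at the finite endpoints of $D$, then $u$ is continuous on $\R$.
\end{lem}

\begin{proof}
Suppose that $Z$ starts at a finite endpoint $z$. As $t\downarrow0$, $L_t/\sqrt t\to0$ in probability, so $(Z_t-z)/\sqrt t$ converges in law to $N(0,\sigma^2(z))$. By Blumenthal's zero-one law, $Z$ leaves $\overline D$ at once. The strong Markov property then shows that, from any initial state, the exit time from $\overline D$ equals $\tau_D$ a.s.

Now let $x^k\to x$, and take $\epsilon_k=0$, $L^k=L$ and $D'=D$. By \eqref{standard}, every subsequence has a further subsequence along which $Z^k\to Z$ locally uniformly a.s. Along it, $\liminf\tau^k\ge\tau_{D_N}$ for each $N$, and $\limsup\tau^k$ is at most the exit time of $Z$ from $\overline D$. Thus $\tau^k\to\tau_D$, and Lemma~\ref{stable} gives $u(x^k)\to u(x)$.
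\end{proof}

When $\nu$ is finite, we define, for bounded continuous $w$,
\[
\Q w(x)=g(x)-\rho w(x)+\int\big(w(x+y)-w(x)\big)\nu(dy).
\]

\begin{lem}\label{extrema}
Let $\nu$ be finite, $u$ continuous, and $x\in D$. If $x$ is a local maximum point of $u$ with $u(x)>0$, then $\Q u(x)\ge0$. If $x$ is a local minimum point with $u(x)<2K$, then $\Q u(x)\le0$.
\end{lem}

\begin{proof}
In the first case, suppose that $\Q u(x)<0$. The function
\[
h(z)=g(z)-\rho u(x)+\int\big(u(z+y)-u(x)\big)\nu(dy)
\]
is continuous, and $h(x)<0$. Choose an open interval $U\ni x$ such that $h<0$ and $0<u\le u(x)$ on $\overline U$. Let $T_1$ be the first jump time of $L$, and let $\theta$ be the minimum of $T_1$ and the exit time from $U$. Then $\theta>0$, and $u(Z_\theta)\le u(x)$ on $\{\theta<T_1\}$. By \eqref{sub} and the compensation formula,
\begin{align*}
0&\le E\Big[\int_0^\theta e^{-\rho t}\big(g(Z_t)-\rho u(x)\big)dt+e^{-\rho\theta}\big(u(Z_\theta)-u(x)\big)I_{\{\theta=T_1\}}\Big]\\
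&=E\int_0^\theta e^{-\rho t}h(Z_t)\,dt<0,
\end{align*}
a contradiction. For the second case, choose $U$ so that $h>0$ and $u(x)\le u<2K$ on $\overline U$, and use \eqref{super}.
\end{proof}

\section{An Optimality Theorem}

Let $\theta_y$ be the exit time of $Z$ from $(M,y)$. Define the critical cost
\begin{equation}\label{Kstar}
K^*=\sup\left\{\frac{E_x[e^{-\rho\theta_y}Z_{\theta_y}]-x}{1+E_x[e^{-\rho\theta_y}]}:\ M<x<y\le M',\ y<\infty\right\}.
\end{equation}
It does not depend on $K$.

\begin{thm}\label{main}
Assume {\rm(A1)} or {\rm(A2)}.
\begin{itemize}
\item[\rm(a)] The function $u(x)=V_1(x)-V_0(x)-x+K$ is quasi-concave: $u(y)\ge u(x)\wedge u(z)$ whenever $x<y<z$.
\item[\rm(b)] The optimal rules $\Lambda_i(B,H)$ are three-threshold rules with $x_2<\infty$. The set $H$ is empty if and only if $g\le0$ on $D$.
\item[\rm(c)] If $K<K^*$, then $V_0\not\equiv0$ and $B\ne\emptyset$. If $K\ge K^*$, then $V_0\equiv0$ and it is optimal never to buy.
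\item[\rm(d)] If $K<K^*$, $M$ is finite, and $\sigma>0$ at the finite endpoints of $D$, then $B=[x_0,x_1]$ and $H=(M,x_2)$ with $M<x_0\le x_1<x_2$.
\end{itemize}
\end{thm}

\begin{proof}
We prove (a) first in a regular case and then in general. The other parts are deduced from it.

\medskip\noindent\emph{Step 1: part {\rm(a)} when $\nu$ is finite, $D$ is bounded and $\sigma>0$.}
By Lemma~\ref{cont}, $u$ is continuous. We may assume that $u\not\equiv0$. Let $m\in D$ be a global maximum point, and define
\[
w(x)=\max_{z\le x}u(z)\quad(x\le m),\qquad w(x)=\max_{z\ge x}u(z)\quad(x\ge m).
\]
The function $w$ is continuous, quasi-concave and zero outside $D$, and $u\le w\le2K$. We show that $w=u$.

Suppose not, and let $w-u$ attain its maximum $d>0$ at $x\in D$. Then $x\ne m$. On the side of $x$ away from $m$ there is a point $z\ne x$ with $u(z)=w(z)=w(x)>0$. This $z$ is a local maximum point of $u$, and $x$ lies strictly between $z$ and $m$. Since $u(x)<w(x)$, the function $w$ is constant near $x$. Hence $x$ is a local minimum point of $u$, and $u(x)<2K$. The difference $w-u$ takes its minimum value $0$ at $z$ and $m$, and its maximum value at $x$. Lemma~\ref{extrema} therefore gives
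\begin{equation}\label{signs}
\Q w(z)\ge\Q u(z)\ge0,\qquad \Q w(m)\ge\Q u(m)\ge0,\qquad \Q w(x)\le\Q u(x)-\rho d<0.
\end{equation}

To contradict \eqref{signs}, we split $w$ into its level sets. For $0<h\le w(m)$, the set $S_h=\{w\ge h\}$ is a compact interval. It contains $m$, and it contains both or neither of $x$ and $z$. By Fubini's theorem,
\begin{equation}\label{layers}
\int\big(w(p+y)-w(p)\big)\nu(dy)=\int_0^{w(m)}\Gamma_{S_h}(p)\,dh,
\end{equation}
where, for $S=[\alpha,\beta]$,
\[
\Gamma_S(p)=\begin{cases}
-\nu\big((-\infty,\alpha-p)\big)-\nu\big((\beta-p,\infty)\big),&p\in S,\\
\nu\big([\alpha-p,\beta-p]\big),&p\notin S.
\end{cases}
\]
Below, $S=[\alpha,\beta]$ is one of the sets $S_h$.

Assume (A1), let $\varphi$ be the density of $\nu$, and write $x=\lambda z+(1-\lambda)m$ with $0<\lambda<1$. We claim that
\begin{equation}\label{three}
\Gamma_S(x)\ge\lambda\Gamma_S(z)+(1-\lambda)\Gamma_S(m).
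\end{equation}
On $S$, the function $\Gamma_S$ is absolutely continuous with the nonincreasing derivative $\varphi(\alpha-p)-\varphi(\beta-p)$. It is thus concave there, which proves \eqref{three} when $x,z\in S$. If $x,z\notin S$, then $x$ lies between $z$ and $S$, so $\varphi(y-x)\ge\varphi(y-z)$ for $y\in S$. Hence $\Gamma_S(x)\ge\Gamma_S(z)\ge0\ge\Gamma_S(m)$, and \eqref{three} holds again. Also, $g$ is concave, and $w(x)\le\lambda w(z)+(1-\lambda)w(m)$. Using \eqref{layers}, we obtain
\[
\Q w(x)\ge\lambda\Q w(z)+(1-\lambda)\Q w(m),
\]
which contradicts \eqref{signs}.

Assume (A2) instead. Put $p=z\vee m$ and $\bar\varphi=(\rho+a)/(2K)$, so that $p>x$ and $w(p)\ge w(x)$. We claim that $\Gamma_S(x)-\Gamma_S(p)\ge-\bar\varphi\,(p-x)$. This is clear if $x\notin S$ and $p\in S$. Otherwise either $x,p\in S$, or $\beta<x<p$. In both of these cases $\alpha\le x$ and
\[
\Gamma_S(x)-\Gamma_S(p)\ge-\nu\big([\alpha-p,\alpha-x)\big)\ge-\bar\varphi\,(p-x).
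\]
Since $g(x)-g(p)\ge(\rho+a)(p-x)$ and $w(m)\le2K$, we get
\[
\Q w(x)-\Q w(p)\ge(\rho+a-2K\bar\varphi)(p-x)=0.
\]
This also contradicts \eqref{signs}.

\medskip\noindent\emph{Step 2: part {\rm(a)} in general.}
Under (A1), let $\nu_k$ have density $\varphi\wedge k$. Under (A2), let $\nu_k$ be the restriction of $\nu$ to $\{|y|>1/k\}$. Each $\nu_k$ is finite and satisfies the same condition as $\nu$. Attach independent uniform marks to the jumps of $L$; this does not change $u$. Thinning and compensating the jumps gives processes $L^k$ with L\'evy measures $\nu_k$. Since $\int(|y|\wedge y^2)(\nu-\nu_k)(dy)\to0$, we have $E\sup_{t\le T}|L^k_t-L_t|\to0$.

Apply Lemma~\ref{stable} with $x^k=x$, $\epsilon_k=1/k$ and $D'=D_{N+1}$, and call the resulting functions $u^{k,N}$. They are quasi-concave by Step 1. Along any subsequence on which $Z^k\to Z$ locally uniformly a.s.,
\[
\tau_{D_N}\le\liminf_k\tau^k\le\limsup_k\tau^k\le\tau_D.
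\]
Consequently, for every $x$,
\[
\limsup_{k\to\infty}|u^{k,N}(x)-u(x)|\le2E\int_{\tau_{D_N}}^{\tau_D}e^{-\rho t}|g(Z_t)|\,dt.
\]
The right side tends to zero as $N\to\infty$, so the inequality in (a) passes to $u$.

\medskip\noindent\emph{Step 3: part {\rm(b)}.}
By (a), $B$ and $H$ are intervals. If $g\le0$ on $D$, then \eqref{sub} at the exit time from $H$ gives $u\equiv0$.

Now let $x\in D$ satisfy $g(x)>0$, and suppose that $u(x)=0$. The first time $\theta$ at which $Z$ enters $B$ or leaves $D\cap\{g>0\}$ is positive, by right-continuity. Then \eqref{super} gives $u(x)>0$, a contradiction. So $H\supset D\cap\{g>0\}$. Since $g$ is decreasing, a nonempty $H$ has left endpoint $M$.

If its right endpoint were infinite, we would have $H=D=(M,\infty)$. By \eqref{sub} and \eqref{dynkin},
\[
0\le u(x)\le Ee^{-\rho\tau_D}(Z_{\tau_D}-K)-x+K.
\]
As $Z_{\tau_D}\le M$ on $\{\tau_D<\infty\}$, this fails for large $x$.

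\medskip\noindent\emph{Step 4: parts {\rm(c)} and {\rm(d)}.}
Buying at $x$ and selling at $\theta_y$ earns $E_x[e^{-\rho\theta_y}(Z_{\theta_y}-K)]-x-K$. If $K<K^*$, this is positive for some $x<y$. Then $V_0\not\equiv0$, and $B\ne\emptyset$ because $\Lambda_0(B,H)$ is optimal.

If $K\ge K^*$, all these rewards are nonpositive. The exit time from $H$ is $\theta_{x_2}$ if $H=(M,x_2)$, and it is $\lim_{y\downarrow x_2}\theta_y$ if $H=(M,x_2]$. By \eqref{dynkin}, the reward passes to this limit. The strong Markov property now shows that $r_j\le0$ for every round trip of $\Lambda_0(B,H)$, so $V_0\equiv0$.

Part (d) follows from (b), (c) and Lemma~\ref{cont}, which makes $B$ closed and $H$ open.
\end{proof}

\begin{rem}
In the backtest of \cite{SZ}, trading resumes after a stop-loss, which their theorem does not cover. Suppose that one may buy whenever $Z\in D$ and must sell by the next exit from $D$. If $\sigma>0$ at the finite endpoints of $D$, the same sets $B$ and $H$ are optimal. Indeed, \eqref{mart} holds whenever $\theta_2$ is no later than the first exit from $D$ after $\theta_1$. So \eqref{identity} holds with the indicator of $\{\tau^b_j<\infty\}$. Since $u$ is continuous, the proof of Lemma~\ref{verif} goes through with $\tau_D$ replaced by $\infty$ and with $v(x)=\liminf_nE\int_0^\infty e^{-\rho t}q_n^+(Z_t)dt$.
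\end{rem}

\section{A Converse Theorem}

We now show that some condition on the jumps is needed, already in the OU case.

\begin{thm}\label{converse}
Fix $\rho>0$, a constant $\sigma\ge0$, and $\nu$. Suppose that the restriction of $\nu$ to $(-\infty,0)$ does not have a nondecreasing density. Then there are $a,K>0$ and $b,M\in\R$ with the following property. For $\mu(x)=a(b-x)$ and $D=(M,\infty)$, there are points $z_1<z_2<z_3$ in $D$ such that
\begin{itemize}
\item[\rm(i)] from $z_1$ and from $z_3$, every optimal $\Lambda_0$ has $\tau^b_1=0$ a.s.;
\item[\rm(ii)] from $z_2$, no optimal $\Lambda_0$ has $\tau^b_1=0$ a.s.
\end{itemize}
In particular, $B$ is not an interval, and no rule that buys on entering a fixed interval is optimal for all initial states.
\end{thm}

\begin{proof}
We write $p=x-M$ for the distance to the stop-loss level.

\medskip\noindent\emph{Step 1: a chord.}
Let $\kappa(p)=\nu((-\infty,-p])$ for $p>0$. This is the rate at which a jump triggers the stop-loss. It is nonincreasing and, by hypothesis, not convex. A monotone function whose restriction to its continuity points is convex is itself convex. So there are continuity points $p_1<p_3$ such that the affine function $c$ which agrees with $\kappa$ at both satisfies
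\[
\gamma:=\sup_{[p_1,p_3]}(\kappa-c)>0.
\]
The slope of $c$ is $-s$ with $s>0$, since otherwise $\kappa$ would be constant on $[p_1,p_3]$. Put $F=c+\gamma-\kappa$. Then $F\ge0$ on $[p_1,p_3]$. Choose $r>0$ with $2r<p_1\wedge(p_3-p_1)$ such that $F\ge\gamma/2$ within distance $2r$ of $p_1$ and of $p_3$.

\medskip\noindent\emph{Step 2: a test function.}
Let $\G$ be the generator of $\sigma W+L$. It maps $C^2$ functions with bounded first and second derivatives to bounded functions. Choose a $C^2$ function $\chi\ge0$, zero outside $(p_1,p_3)$, with $\chi'<0$ on $[p_1+r,p_3-r]$ and $|(p_3-p)\chi'(p)|\le\gamma/4$ everywhere. Set
\[
\delta=\tfrac14\min_{[p_1+r,\,p_3-r]}(p_3-p)|\chi'(p)|\in(0,\gamma/16],\qquad \eta=r\wedge(\delta/s),\qquad \ell=c+\gamma-\delta.
\]
Let $\zeta$ be a nonincreasing $C^2$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. For $p\ge p_1-r$ we have $\G\zeta(p)=\int\zeta(p+y)\nu(dy)\le\kappa(p-\eta)$, and hence
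\[
\ell(p)-\G\zeta(p)\ge F(p-\eta)-2\delta.
\]
It follows that
\begin{equation}\label{middle}
\ell-\G\zeta-(p_3-p)\chi'\ge2\delta\quad\text{on }[p_1-r,p_3+r].
\end{equation}
Indeed, on $[p_1+r,p_3-r]$ the left side is at least $-2\delta+4\delta$. Within distance $r$ of $p_1$ or $p_3$ it is at least $\gamma/2-2\delta-\gamma/4\ge2\delta$.

Let $\omega$ be a convex $C^2$ function, zero on $[p_1,p_3]$, with $|\omega'|=A$ outside $(p_1-r,p_3+r)$. Then $-(p_3-p)\omega'$ is nonnegative everywhere and equals $A|p_3-p|$ outside that interval. Since $\ell$ is affine and $\G\zeta$ is bounded, \eqref{middle} shows that for large $A$,
\[
\ell-\G\zeta-(p_3-p)(\chi+\omega)'\ge2\delta\quad\text{on }(0,\infty).
\]
Now choose $a>0$ so large that $|\G(\chi+\omega)|\le a\delta$, and put $f=\zeta+(\chi+\omega)/a$. Then $f\ge0$, $f\ge1$ on $(-\infty,0]$, and $f(p_1)=f(p_3)=0$. Since $(p_3-p)\zeta'\le0$, we have
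\begin{equation}\label{test}
a(p_3-p)f'+\G f-\rho f\le\ell-\delta\quad\text{on }(0,\infty).
\end{equation}

\medskip\noindent\emph{Step 3: the parameters and claim {\rm(i)}.}
Take $K=(\rho+a)/(2s)$ and $b=M+p_3$. Then $g(M+p)=a(p_3-p)-\rho(M+p-K)$ has slope $-2Ks$ in $p$. Since $\rho>0$, we can choose $M$ so that
\[
g(M+p)=2K(\rho+\ell(p))\quad\text{for all }p.
\]
Let $Y=Z-M$, $z_1=M+p_1$ and $z_3=M+p_3$. Start from $z_1$ or $z_3$, take an optimal $\Lambda_0$, and put $\theta=\tau^b_1$. By \eqref{test}, It\^o's formula and Fatou's lemma,
\[
Ee^{-\rho\theta}I_{\{\theta=\tau_D\}}\le Ee^{-\rho\theta}f(Y_\theta)\le E\int_0^\theta e^{-\rho t}(\ell(Y_t)-\delta)\,dt.
\]
Replace $\tau^b_1$ by $0$ and keep all later times. By \eqref{rj}, the reward increases by
\begin{align*}
&E\Big[\int_0^\theta e^{-\rho t}g(Z_t)dt-2K+2Ke^{-\rho\theta}I_{\{\theta<\tau_D\}}\Big]\\
&\qquad=2KE\Big[\int_0^\theta e^{-\rho t}\ell(Y_t)dt-e^{-\rho\theta}I_{\{\theta=\tau_D\}}\Big]\ge2K\delta\,E\int_0^\theta e^{-\rho t}dt.
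\end{align*}
Optimality forces $\theta=0$ a.s.

\medskip\noindent\emph{Step 4: claim {\rm(ii)}.}
By the definition of $\gamma$, we have $\kappa>\ell$ at some point of $(p_1,p_3)$. Since $\kappa$ is nonincreasing, $\kappa>\ell$ on an open interval $U\subset(p_1,p_3)$. Take $p_2\in U$ and $z_2=M+p_2$, and suppose that $u(z_2)=2K$. Starting from $z_2$, the first time $\theta$ at which $Y\notin U$ or $Z\notin H$ is positive. We apply \eqref{sub}, the bound $u\le2KI_D$, and the compensation formula:
\[
0\le E\Big[\int_0^\theta e^{-\rho t}\ell(Y_t)dt-e^{-\rho\theta}I_{\{Y_\theta\le0\}}\Big]=E\int_0^\theta e^{-\rho t}(\ell-\kappa)(Y_t)\,dt<0.
\]
This contradiction shows that $z_2\notin B$, and (ii) follows from Lemma~\ref{verif}.

Finally, suppose that a rule which buys on entering an interval is optimal from $z_1$ and $z_3$. By (i), both points lie in the closure of that interval. Then $z_2$ lies in the interval, and by (ii) the rule is not optimal from $z_2$. Since $\Lambda_0(B,H)$ is optimal from every state, $B$ is not an interval.
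\end{proof}

\begin{exm}\label{sharp}
Let $0<\epsilon<1$, and let $\nu$ have density $1-\epsilon$ on $(-1,0)$, density $1+\epsilon$ on $(-2,-1)$, and no other mass. In the proof above we may take $p_1=1/2$ and $p_3=3/2$, which gives $s=1$ and $2K=\rho+a$. The density is then bounded by $(1+\epsilon)(\rho+a)/(2K)$, and yet $B$ is not an interval. So the bound in (A2) cannot be multiplied by any constant greater than one.
\end{exm}

The two theorems combine into a characterization when the trader may also short the spread. A \emph{two-sided strategy} is a sequence $\Lambda_0$ together with signs $\varepsilon_j=\pm1$, where $\varepsilon_j$ is known at time $\tau^b_j$. Its reward is $J_0$ with $Z$ replaced by $\varepsilon_jZ$ in the $j$th round trip. A check mark denotes objects attached to the process $-Z$ and the interval $-D$.

\begin{thm}\label{twosided}
Consider the OU case, with $\rho$, $\sigma$ and $\nu$ fixed.
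\begin{itemize}
\item[\rm(a)] If $\nu$ is unimodal, then for all $a,b,K,D$ the three-threshold rules for $Z$ and $-Z$ never hold positions at the same time. Together they form an optimal two-sided strategy, with value $V_0(x)+\check V_0(-x)$.
\item[\rm(b)] If $\nu$ is not unimodal, there are $a,b,K$ and a half-line $D$ for which no rule that opens long and short positions on entering two fixed disjoint intervals is optimal for all initial states.
\end{itemize}
\end{thm}

\begin{proof}
First let $\nu$ be arbitrary. By \eqref{rj}, the reward of a two-sided strategy is the sum of the rewards of its long part and its short part. It is therefore at most $V_0(x)+\check V_0(-x)$.

We have $g(x)+\check g(-x)=2\rho K$. If $f(x)+\check f(-x)\le2K$ for all $x$, then
\[
R_{\rho+n}(g+nf)(x)+\check R_{\rho+n}(\check g+n\check f)(-x)\le2K.
\]
Also, $s+t\le2K$ implies $\Pi(s)+\Pi(t)\le\Pi(s)+\Pi(2K-s)=2K$. Iterating \eqref{contraction} from zero and then letting $n\to\infty$, we get
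\[
u(x)+\check u(-x)\le2K.
\]
Suppose that a holding interval $[\tau^b_j,\tau^s_j)$ of $\Lambda_0(B,H)$ overlaps one of $\Lambda_0(\check B,\check H)$. At the later of the two opening times, one of $u(Z)$ and $\check u(-Z)$ equals $2K$ and the other is positive. This is impossible. By \eqref{finite} the openings do not accumulate in finite time, so the two rules merge into one two-sided strategy. It attains the upper bound.

If $\nu$ is unimodal, both $Z$ and $-Z$ satisfy (A1), and (a) follows from Theorem~\ref{main}. If it is not, Theorem~\ref{converse} applies to $\nu$ or to its reflection. Since the upper bound is attained, both parts of an optimal two-sided strategy are optimal for their own problems. The last paragraph of the proof of Theorem~\ref{converse} then gives (b).
\end{proof}

\section{The Gaussian Example}

We return to the model of \cite{SZ}: the OU case with $\nu=0$, $\sigma>0$ and $D=(M,\infty)$, where $M$ is finite. Let $\phi_1$ and $\phi_2$ be the increasing and the decreasing positive solutions of $\A\phi=\rho\phi$ used there. For $z\in\R$, let $h^\pm_z$ be the solution of the same equation with $h^\pm_z(z)=z\pm K$ and $(h^\pm_z)'(z)=1$. The threshold equations of \cite{SZ} are
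\begin{equation}\label{SZeq}
h^+_{x_0}(M)=M-K,\qquad h^+_{x_1}\equiv h^-_{x_2}.
\end{equation}
To see this, note that their vectors $P_1(z)$ and $P_2(z)$ are the coordinates of $h^+_z$ and $h^-_z$ in the basis $\phi_1,\phi_2$, and that their $R(z)$ is the constant vector $(0,1)^T$. We call a solution \emph{ordered} if $M<x_0<x_1<x_2$. Given one, put
\[
\tilde u(x)=\begin{cases}
h^+_{x_0}(x)-x+K,&M\le x\le x_0,\\
2K,&x_0\le x\le x_1,\\
h^+_{x_1}(x)-x+K,&x_1\le x\le x_2,\\
0,&\text{otherwise}.
\end{cases}
\]
The candidate value functions of \cite{SZ} are determined by
\[
v_1-v_0=x-K+\tilde u,\qquad v_1=h^-_{x_2}+A_2\phi_2\ \text{ on }[M,x_2],\qquad v_0=A_2\phi_2\ \text{ on }[x_1,\infty),
\]
where $A_2$ is fixed by $v_1(M)=M-K$. Their Theorem~1 states that $v_i=V_i$ and that the corresponding rule is optimal, under the further hypotheses
\begin{equation}\label{side}
x_1\le\frac{ab-\rho K}{\rho+a},\qquad x_2\ge\frac{ab+\rho K}{\rho+a},\qquad0\le\tilde u\le2K,\qquad v_0\ge0.
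\end{equation}

In this model the critical cost is explicit. With $\Delta(x,y)=\phi_1(y)\phi_2(x)-\phi_1(x)\phi_2(y)$, the usual exit formulas turn \eqref{Kstar} into
\[
K^*=\sup_{M<x<y}\frac{y\,\Delta(M,x)+M\Delta(x,y)-x\,\Delta(M,y)}{\Delta(M,x)+\Delta(x,y)+\Delta(M,y)}.
\]

\begin{thm}\label{gauss}
The equations \eqref{SZeq} have an ordered solution if and only if $K<K^*$. This solution is unique and satisfies \eqref{side}. Moreover, $v_i=V_i$, $B=[x_0,x_1]$ and $H=(M,x_2)$. As long as $K<K^*$, the pair $(x_1,x_2)$ does not depend on $M$, and $x_1=-x_2$ if $b=0$.
\end{thm}

\begin{proof}
\emph{Step 1: every ordered solution satisfies \eqref{side}.}
On $(M,x_0)$ and $(x_1,x_2)$ we have $(\A-\rho)\tilde u=-g$. So $\xi=\tilde u'$ satisfies
\[
\frac{\sigma^2}2\xi''+a(b-x)\xi'-(\rho+a)\xi=\rho+a>0,
\]
and $\xi$ has no nonnegative local maximum in these intervals. Since $\xi(x_1)=\xi(x_2)=0$, we get $\xi<0$ on $(x_1,x_2)$. Consequently,
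\[
2\rho K-g(x_1)=\frac{\sigma^2}2\tilde u''(x_1+)\le0,\qquad -g(x_2)=\frac{\sigma^2}2\tilde u''(x_2-)\ge0.
\]
These are the first two inequalities in \eqref{side}.

As $x_0<x_1$, we have $g(x_0)>2\rho K$, and so $\tilde u''(x_0-)<0$. Thus $\xi>0$ just to the left of $x_0$, while $\xi(x_0)=0$. A zero of $\xi$ in $[M,x_0)$ would create a positive local maximum, so $\xi>0$ on $[M,x_0)$. This proves that $0<\tilde u<2K$ on $(M,x_0)\cup(x_1,x_2)$.

The function $v_0$ is bounded, $C^1$ and piecewise $C^2$. It satisfies $v_0(M)=0$ and $(\rho-\A)v_0=q$ a.e., where $q=(g-2\rho K)I_{[x_0,x_1]}\ge0$. By It\^o's formula, $v_0=R_\rho q$. So $v_0\ge0$, and $v_0\not\equiv0$.

\medskip\noindent\emph{Step 2: uniqueness and necessity.}
Almost everywhere in $D$,
\begin{equation}\label{tildeeq}
(\A-\rho)\tilde u+g=q+gI_{[x_2,\infty)}.
\end{equation}
The right side is nonnegative where $\tilde u>0$ and nonpositive where $\tilde u<2K$. By It\^o's formula, $\tilde u$ satisfies \eqref{sub} and \eqref{super} with the sets $\{\tilde u>0\}$ and $\{\tilde u=2K\}$ in place of $H$ and $B$. Let $\theta$ be the first time at which $\tilde u(Z_t)=0$ or $u(Z_t)=2K$. Then
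\[
\tilde u(x)-u(x)\le Ee^{-\rho\theta}(\tilde u-u)(Z_\theta)\le0.
\]
Exchanging the two functions gives $\tilde u=u$. Hence $B=[x_0,x_1]$ and $H=(M,x_2)$, and the solution is unique.

By \eqref{rj}, \eqref{tildeeq} and It\^o's formula, the $j$th round trip of $\Lambda_0(B,H)$ earns $E\int_{\tau^b_j}^{\tau^s_j}e^{-\rho t}q(Z_t)dt$. Between round trips, $q(Z_t)=0$. So $V_0=R_\rho q=v_0$, and $V_1=v_1$ by \eqref{values}. Since $V_0\not\equiv0$, Theorem~\ref{main}(c) gives $K<K^*$.

\medskip\noindent\emph{Step 3: existence.}
Let $K<K^*$, and take $x_0,x_1,x_2$ from Theorem~\ref{main}(d). By \eqref{values} and \eqref{vanish}, $V_0\le CR_\rho(\psi I_B)$. Since $V_0\not\equiv0$, the interval $B$ has positive length, so $x_0<x_1$.

By the Green function formula for a one-dimensional diffusion, $u_n=R_\rho(g-q_n)$ has a locally absolutely continuous derivative in $D$, and $(\A-\rho)u_n=q_n-g$ a.e. The functions $u_n$ and $q_n$ are locally bounded uniformly in $n$, so $(u_n)$ is bounded in $W^{2,\infty}_{\rm loc}(D)$. Thus $u\in C^1(D)$, and $u'$ vanishes at the extremum points $x_0,x_1,x_2$. On compact subsets of $\{0<u<2K\}$ we have $q_n=0$ for large $n$. Hence $u+x-K$ solves $\A h=\rho h$ on $(M,x_0)$ and on $(x_1,x_2)$. Since $u$ is continuous and $u(M)=0$, this gives \eqref{SZeq}.

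\medskip\noindent\emph{Step 4: the pair $(x_1,x_2)$.}
Let $x_1<x_2$ solve the second equation in \eqref{SZeq}, which does not involve $M$. Define $\tilde u$ on $[x_1,\infty)$ as above, and extend it by $2K$ to the left. The arguments of Steps 1 and 2 identify it with the function $u$ for $D=\R$. So there is at most one such pair. If $b=0$, the map $h(x)\mapsto-h(-x)$ shows that $(-x_2,-x_1)$ is also such a pair. Hence $x_1=-x_2$.
\end{proof}

The last assertion of the theorem accounts for two observations in the numerical study of \cite{SZ}: the symmetry of $(x_1,x_2)$, and its insensitivity to the stop-loss level.

\section{Conclusion}

The three-threshold rule of Song and Zhang is optimal for the jump diffusions \eqref{sde} under either (A1) or (A2), and both conditions can be read off from the data of the problem. In their own model, the only thing to check is whether $K<K^*$. For L\'evy-driven OU spreads traded long and short, unimodality of the L\'evy measure is exactly the condition under which threshold rules are optimal for all parameter values.

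Some questions remain open. For long-only trading, we do not know the exact condition on the upward jumps when the downward density is monotone and (A2) fails. The examples of Theorem~\ref{converse} use a large rate of reversion and a large cost, so they do not describe all the parameters at which the buying region splits. With jumps, we obtain the thresholds as endpoints of level sets of $u$, which \eqref{contraction} approximates with error $O(1/n)$ on compact sets, but we have no closed form for them.

\begin{thebibliography}{99}

\bibitem{BE} E. Bayraktar and M. Egami, On the one-dimensional optimal switching problem, \emph{Math. Oper. Res.} 35 (2010), 140--159.

\bibitem{CS} A. Colesanti and P. Salani, Quasi-concave envelope of a function and convexity of level sets of solutions to elliptic equations, \emph{Math. Nachr.} 258 (2003), 3--15.

\bibitem{ELT} E. Ekstr\"om, C. Lindberg and J. Tysk, Optimal liquidation of a pairs trade, in \emph{Advanced Mathematical Methods for Finance}, Springer, 2011, 247--255.

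\bibitem{GGR} E. Gatev, W. N. Goetzmann and K. G. Rouwenhorst, Pairs trading: performance of a relative-value arbitrage rule, \emph{Rev. Financial Studies} 19 (2006), 797--827.

\bibitem{GT} X. Guo and P. Tomecek, Connections between singular control and optimal switching, \emph{SIAM J. Control Optim.} 47 (2008), 421--443.

\bibitem{HaJ} G. Ha and J. Jeon, Corners of free boundaries in pairs trading with asymmetric fees, arXiv:2612.10380, 2026.

\bibitem{HJ} S. Hamad\`ene and M. Jeanblanc, On the starting and stopping problem: application in reversible investments, \emph{Math. Oper. Res.} 32 (2007), 182--192.

\bibitem{LLW} S. Larsson, C. Lindberg and M. Warfheimer, Optimal closing of a pair trade with a model containing jumps, arXiv:1004.2947, 2010.

\bibitem{LL} T. Leung and X. Li, Optimal mean reversion trading with transaction costs and stop-loss exit, \emph{Int. J. Theor. Appl. Finance} 18 (2015), 1550020.

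\bibitem{LWZ} R. Liu, Z. Wu and Q. Zhang, Pairs-trading under geometric Brownian motions: an optimal strategy with cutting losses, \emph{Automatica} 115 (2020), 108912.

\bibitem{NP} M.-M. Ngo and H. Pham, Optimal switching for the pairs trading rule: a viscosity solutions approach, \emph{J. Math. Anal. Appl.} 441 (2016), 403--425.

\bibitem{SZ} Q. Song and Q. Zhang, An optimal pairs-trading rule, \emph{Automatica} 49 (2013), 3007--3014; arXiv:1302.6120.

\bibitem{St} \L. Stettner, Zero-sum Markov games with stopping and impulsive strategies, \emph{Appl. Math. Optim.} 9 (1982), 1--24.

\bibitem{ZJA} M. Zervos, T. C. Johnson and F. Alazemi, Buy-low and sell-high investment strategies, \emph{Math. Finance} 23 (2013), 560--578.

\bibitem{ZZ} H. Zhang and Q. Zhang, Trading a mean-reverting asset: buy low and sell high, \emph{Automatica} 44 (2008), 1511--1518.

\end{thebibliography}

\end{document}
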